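# A SHORT PROOF OF STRONG CONVERGENCE FOR INERTIAL VISCOSITY ALGORITHMS WITH ALTERNATIVE REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taiwo and Mewomo showed that an inertial viscosity algorithm converges strongly to a common solution of a split equilibrium problem, a variational inclusion and a fixed point problem in real Hilbert spaces. We give a short proof of their theorem. It assumes their conditions on the operators, a nonempty solution set, control parameters bounded away from degenerate values, and inertial terms that are negligible compared with the viscosity weights, which tend to zero and are not summable. Each of the four constraints is handled by a forward–backward step, so one inequality yields both the descent estimates and the passage to weak limits. No case distinction, demiclosedness principle or auxiliary lemma on real sequences is invoked. The argument allows every contraction coefficient $\nu<1$ in place of $\nu<1/\sqrt2$, and it also covers their second algorithm.

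**Keywords.** Alternative regularization; Forward–backward step; Inertial viscosity method; Split equilibrium problem; Variational inclusion problem.

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$.

The *equilibrium problem* [1] for a bifunction $F:C\times C\to\mathbb R$ has the solution set
$$EP(F,C)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
For bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, the *split equilibrium problem* [2] asks for $x$ such that
$$x\in EP(F_1,C)\quad\text{and}\quad Ax\in EP(F_2,Q).\tag{1.1}$$
For $B:H_1\to H_1$ and $D:H_1\to2^{H_1}$, the *variational inclusion problem* asks for $x$ such that
$$0\in Bx+Dx.\tag{1.2}$$
Given also a nonexpansive mapping $S:H_1\to H_1$, we write $\Omega$ for the set of fixed points of $S$ that solve both (1.1) and (1.2).

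Cholamjiak et al. [3] treated (1.1) and (1.2) by inertial methods, using shrinking projections to obtain strong convergence. Taiwo and Mewomo [4] replaced these projections by a viscosity term [5], placed inside a nonexpansive mapping as in [6], and used a self-adaptive step size. Their main result [4, Theorem 3.2] is the strong convergence of this method to a point of $\Omega$. Its proof estimates each operator separately, appeals to the demiclosedness principle, and splits into two cases that are settled by the lemmas of Xu [7] and Maingé [8].

The final part of such proofs can be delegated to general results, such as those of Saejung and Yotkaew [9] or Aoyama and Kohsaka [10]. Their hypotheses must then be checked for each operator. The shortest comparable argument that we know is Sulaver's [11, Lemmas 2.1–2.3 and Theorem 4.1]. It concerns a different split iteration, without inertia or a self-adaptive step, and it allows vanishing resolvent parameters. It avoids the two cases, but retains separate descent estimates, demiclosedness, and a separate limit lemma for the bifunction.

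Here we remove the operator-by-operator analysis as well. The two equilibrium resolvents, the step for (1.2) and the relaxation of $S$ are all forward–backward steps. A single inequality for such steps gives the descent estimates, the closedness and convexity of $\Omega$, and the identification of weak limits. One subsequence then finishes the proof. Under Assumptions 2.1 and 3.1 below, with $B$ inverse strongly monotone, $D$ maximal monotone and $\Omega\neq\emptyset$, this proves [4, Theorem 3.2] for every contraction coefficient $\nu<1$. It also proves [4, Theorem 3.3], whose proof is omitted there.

The individual devices are known, and our contribution is the reduction that lets them do all the work.

- Inequality (2.3) is Svaiter's description of a forward–backward step as an approximate resolvent [13, Section 5].
- The monotone operator attached to a bifunction comes from [14], and (2.4) is Minty's classical characterization of zeros [15].
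- Keeping the residual, divided by the viscosity weight, inside the recursion is the idea of [11, Lemma 2.2]. We also recall it from earlier work on split problems such as [12].
- The estimate for the self-adaptive step goes back to [17].

Section 2 proves the lemma on forward–backward steps. Section 3 contains the algorithms and the convergence proofs, and Section 4 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence. An operator $M:H\to2^H$ is *monotone* if $\langle g-g',x-x'\rangle\ge0$ whenever $g\in Mx$ and $g'\in Mx'$. A mapping $G:H\to H$ is *$c$-inverse strongly monotone*, where $c>0$, if
$$\langle Gx-Gy,x-y\rangle\ge c\|Gx-Gy\|^2\qquad\forall x,y\in H.$$
Such a mapping is monotone and $1/c$-Lipschitz. When $G=0$ we allow $c=\infty$, with $1/c=0$.

**Assumption 2.1.** The bifunction $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

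- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We quote two existence results, without which the algorithms are not defined. First, if $D$ is maximal monotone, then $I+rD$ is onto for every $r>0$ [15]. Second, under Assumption 2.1, for every $x\in H$ and $r>0$ there is a point $z=T_r^Fx\in C$ such that
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C;\tag{2.1}$$
see [1, 16]. Beyond these, we use only the projection theorem, the Banach contraction principle, and the fact that bounded sequences in $H$ have weakly convergent subsequences.

**Definition 2.1.** We call $(M,G)$ a *$c$-pair* if $M$ is monotone, $I+rM$ is onto for every $r>0$, and $G$ is $c$-inverse strongly monotone. Its *forward–backward step* is $J_r^{M,G}=(I+rM)^{-1}(I-rG)$. This mapping is single-valued because $M$ is monotone, and
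$$y=J_r^{M,G}x\iff \frac{x-y}{r}-Gx\in My.\tag{2.2}$$

**Lemma 2.1.** *Let $(M,G)$ be a $c$-pair, $J_r=J_r^{M,G}$ and $Z=(M+G)^{-1}(0)$.*

*(i) For $x\in H$, $p\in Z$ and $r>0$,*
$$\|J_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2c}\Big)\|x-J_rx\|^2.$$

*(ii) $Z$ is closed and convex.*

*(iii) If $\inf_n r_n>0$, $x_n\rightharpoonup x$ and $x_n-J_{r_n}x_n\to0$, then $x\in Z$.*

*Proof.* Let $y=J_rx$ and $g\in(M+G)q$. By (2.2) and the monotonicity of $M$,
$$\Big\langle\frac{x-y}r-g,\,y-q\Big\rangle\ge\langle Gx-Gq,y-q\rangle\ge-\frac{\|x-y\|^2}{4c}.\tag{2.3}$$
The last inequality is trivial if $G=0$. Otherwise, writing $y-q=(x-q)-(x-y)$ bounds the middle term below by $c\|Gx-Gq\|^2-\|Gx-Gq\|\,\|x-y\|$, and we complete the square.

(i) Take $q=p$ and $g=0$ in (2.3), and use
$$\|x-p\|^2=\|y-p\|^2+\|x-y\|^2+2\langle x-y,y-p\rangle.$$

(ii) It suffices to show that
$$x\in Z\iff\langle g,x-q\rangle\le0\ \text{ whenever } g\in(M+G)q.\tag{2.4}$$
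The forward implication follows from the monotonicity of $M+G$. For the converse, take $0<r<c$, $q=J_rx$ and $g=(x-q)/r-Gx+Gq$. Then $g\in(M+G)q$ by (2.2), so
$$0\ge\langle g,x-q\rangle\ge(1/r-1/c)\|x-q\|^2.$$
Hence $q=x$ and $g=0$, which means $x\in Z$.

(iii) Apply (2.3) to $x_n$ and $y_n=J_{r_n}x_n$. Since $y_n\rightharpoonup x$, the limit is $\langle g,x-q\rangle\le0$. Now use (2.4). ∎

**Lemma 2.2.** *Let $D$ be maximal monotone, $B$ be $\alpha$-inverse strongly monotone, $S$ be nonexpansive, and $F$ satisfy Assumption 2.1. Put*
$$M_Fz=\{g\in H:F(z,y)\ge\langle g,y-z\rangle\ \ \forall y\in C\}$$
*for $z\in C$, and $M_Fz=\emptyset$ otherwise. Then each row below is a $c$-pair with the indicated step and zero set.*

| $(M,G)$ | $c$ | $J_r^{M,G}$ | $Z$ |
|---|---|---|---|
| $(D,B)$ | $\alpha$ | $J_r^{D,B}$ | $(B+D)^{-1}(0)$ |
| $(0,I-S)$ | $1/2$ | $(1-r)I+rS$ | $\mathrm{Fix}(S)$ |
| $(M_F,0)$ | $\infty$ | $T_r^F$ | $EP(F,C)$ |

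*Proof.* The first row is immediate. For the second, substitute $S=I-G$ in $\|Sx-Sy\|^2\le\|x-y\|^2$ and expand. For the third, if $g\in M_Fz$ and $g'\in M_Fz'$, then (A2) gives
$$0\ge F(z,z')+F(z',z)\ge\langle g-g',z'-z\rangle,$$
so $M_F$ is monotone. Moreover, (2.1) says exactly that $(x-z)/r\in M_Fz$, and $0\in M_Fz$ says exactly that $z\in EP(F,C)$. ∎

## 3. Main Results

### 3.1. The algorithms and their convergence

**Assumption 3.1.** There is $a\in(0,1)$ such that, for all $n\ge1$:

- (B1) $0\le\alpha_n,\beta_n\le1-a$;
- (B2) $\lambda_n\in(0,1)$, $\sigma_n,\mu_n\ge a$ and $\lambda_n+\sigma_n+\mu_n=1$, with $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;
- (B3) $\delta_n\ge0$, with $\delta_n/\lambda_n\to0$;
- (B4) $r_n\ge a$;
- (B5) $a\le\kappa_n\le1-a$, $a\le\tau_n\le1$, and $\gamma\ge0$;
- (B6) $a\le s_n\le2\alpha(1-a)$.

**Algorithm 3.1** (parallel form). Choose $x_0,x_1\in H_1$ and repeat the following for $n\ge1$.

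**Step 1.** Choose $\theta_n,\varepsilon_n\ge0$ with $\max\{\theta_n,\varepsilon_n\}\|x_n-x_{n-1}\|\le\delta_n$, and put
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad u_n=x_n+\varepsilon_n(x_n-x_{n-1}).$$

**Step 2.** Put $e_n=(I-T_{r_n}^{F_2})Aw_n$. Let $\gamma_n=\tau_n\|e_n\|^2/\|A^*e_n\|^2$ if $e_n\ne0$, and $\gamma_n=\gamma$ otherwise. Put
$$v_n=w_n-\gamma_nA^*e_n,\qquad t_n=T_{r_n}^{F_1}v_n,\qquad z_n=\alpha_nw_n+(1-\alpha_n)t_n.$$

**Step 3.** Put $j_n=J_{s_n}^{D,B}u_n$ and $y_n=\beta_nu_n+(1-\beta_n)j_n$.

**Step 4.** Put $d_n=\lambda_nf(x_n)+\sigma_nz_n+\mu_ny_n$ and $x_{n+1}=(1-\kappa_n)d_n+\kappa_nSd_n$.

**Remark 3.1.** This is [4, Algorithm 3.1], with names given to the intermediate points. The inertial rule of [4] satisfies the condition in Step 1. Also, [4, Assumption 3.1] implies Assumption 3.1 for small enough $a$. Indeed, a sequence in an open interval that does not accumulate at an endpoint stays a positive distance from it. Thus the next theorem contains [4, Theorem 3.2].

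**Theorem 3.1.** *Let $F_1$ and $F_2$ satisfy Assumption 2.1 on $C$ and $Q$, respectively. On $H_1$, let $B$ be $\alpha$-inverse strongly monotone, $D$ maximal monotone, $S$ nonexpansive, and $f$ a contraction with coefficient $\nu\in[0,1)$. Suppose that $\Omega\ne\emptyset$ and that Assumption 3.1 holds. Then Algorithm 3.1 is well defined, and $\{x_n\}$ converges strongly to the unique $p\in\Omega$ such that*
$$\langle(I-f)p,x-p\rangle\ge0\qquad\forall x\in\Omega.\tag{3.1}$$

*Proof.* By Lemmas 2.1(ii) and 2.2, $\Omega$ is closed and convex. Condition (3.1) says that $p=P_\Omega f(p)$, so the contraction principle gives exactly one such $p$. Put $\rho=1-\nu$ and $E_n=\|x_n-p\|^2$.

**Step 1: Descent.** Each of the four pairs $(x,y)=(w_n,v_n)$, $(v_n,t_n)$, $(u_n,j_n)$, $(d_n,x_{n+1})$ satisfies
$$\|y-p\|^2\le\|x-p\|^2-a\|x-y\|^2.\tag{3.2}$$
For the last three pairs, this is Lemma 2.1(i). For the first, the same lemma, applied to $T^{F_2}_{r_n}$ at $Aw_n$ and $Ap$, expands to
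$$\|e_n\|^2\le\langle A^*e_n,w_n-p\rangle.$$
In particular, $A^*e_n\neq0$ when $e_n\ne0$, so $\gamma_n$ is defined. For every $n$ we have $\gamma_n\|A^*e_n\|^2=\tau_n\|e_n\|^2$. Therefore
$$\|w_n-v_n\|^2=\tau_n\gamma_n\|e_n\|^2\le\langle w_n-v_n,w_n-p\rangle,$$
and (3.2) follows on expanding $\|v_n-p\|^2$. The same identity reads $\tau_n\|e_n\|^2=\|w_n-v_n\|\,\|A^*e_n\|$, whence
$$a\|e_n\|\le\|A\|\,\|w_n-v_n\|.\tag{3.3}$$

**Step 2: The recursion.** Write $d_n=\lambda_nf(x_n)+(1-\lambda_n)b_n$. Then $b_n$ is a convex combination of $w_n,t_n,u_n,j_n$ in which $t_n$ and $j_n$ have weights at least $a^2$. Both $w_n$ and $u_n$ lie within $\delta_n$ of $x_n$. Hence (3.2) and the convexity of $\|\cdot\|^2$ give
$$\|b_n-p\|^2\le(\|x_n-p\|+\delta_n)^2-a^3R_n,\tag{3.4}$$
where $R_n=\|w_n-v_n\|^2+\|v_n-t_n\|^2+\|u_n-j_n\|^2$.

With $K=\rho^{-1}\big(\|f(p)-p\|+\sup_n\delta_n/\lambda_n\big)$, it follows that
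$$\|x_{n+1}-p\|\le\|d_n-p\|\le(1-\rho\lambda_n)\|x_n-p\|+\rho\lambda_nK\le\max\{\|x_n-p\|,K\}.$$
Thus $\{x_n\}$, $\{f(x_n)\}$, $\{b_n\}$ and $\{d_n\}$ are bounded, and so is
$$h_n=\langle f(x_n)-b_n,d_n-p\rangle.$$
Since $d_n-b_n=\lambda_n(f(x_n)-b_n)$, we have $\|d_n-p\|^2\le\|b_n-p\|^2+2\lambda_nh_n$. Combining this with (3.2), (3.4) and $\delta_n=o(\lambda_n)$ yields
$$E_{n+1}\le E_n-a^3\Delta_n+2\lambda_nh_n+o(\lambda_n),\qquad\Delta_n:=R_n+\|d_n-x_{n+1}\|^2.\tag{3.5}$$

**Step 3: Convergence.** Fix $\eta>0$. We claim that
$$E_{n+1}-\eta\le(1-\rho\lambda_n)(E_n-\eta)\qquad\text{for all large }n.\tag{3.6}$$
Suppose not. Then (3.6) fails along a subsequence on which $x_n\rightharpoonup\bar x$ for some $\bar x$. Until the claim is proved, $n$ runs through this subsequence. By (3.5),
$$\rho(\eta-E_n)+a^3\frac{\Delta_n}{\lambda_n}\le2h_n+o(1).\tag{3.7}$$
As $E_n$ and $h_n$ are bounded, $\Delta_n=O(\lambda_n)\to0$. Hence $w_n,v_n,t_n,u_n,j_n$, and therefore also $b_n$ and $d_n$, differ from $x_n$ by vectors tending to zero. Moreover, $e_n\to0$ by (3.3).

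Apply Lemma 2.1(iii) to the four forward–backward steps, taken at $v_n$, $Aw_n$, $u_n$ and $d_n$. It gives, in this order,
$$\bar x\in EP(F_1,C),\quad A\bar x\in EP(F_2,Q),\quad 0\in B\bar x+D\bar x,\quad S\bar x=\bar x.$$
So $\bar x\in\Omega$, and (3.1) gives
$$\begin{aligned}h_n&=\langle f(x_n)-x_n,x_n-p\rangle+o(1)\\&\le-\rho E_n+\langle f(p)-p,\bar x-p\rangle+o(1)\le-\rho E_n+o(1).\end{aligned}$$
Inserting this in (3.7), we obtain $\rho\eta\le o(1)$, a contradiction. This proves (3.6).

Iterating (3.6) from a large index $N$ gives
$$E_{n+1}-\eta\le(E_N-\eta)\prod_{k=N}^n(1-\rho\lambda_k).$$
The product tends to zero because $\sum_k\lambda_k=\infty$. Thus $\limsup_nE_n\le\eta$ for every $\eta>0$, and $x_n\to p$. ∎

The second method of [4] performs the two inner steps one after the other.

**Algorithm 3.2** (sequential form). Proceed as in Algorithm 3.1, but take $u_n=z_n$ in Step 3 and $d_n=\lambda_nf(x_n)+(1-\lambda_n)y_n$ in Step 4.

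**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the sequence generated by Algorithm 3.2 converges strongly to the same point $p$.*

*Proof.* Step 1 above is unchanged, and now $b_n=y_n$. By (3.2) and convexity,
$$\|z_n-p\|^2\le\|w_n-p\|^2-a^2\big(\|w_n-v_n\|^2+\|v_n-t_n\|^2\big),$$
$$\|y_n-p\|^2\le\|z_n-p\|^2-a^2\|u_n-j_n\|^2.$$
Hence (3.4) holds, and the rest of Step 2 applies. Along the subsequence in Step 3, we still have $u_n-x_n\to0$, because $u_n$ lies on the segment $[w_n,t_n]$. Then $b_n-x_n\to0$, because $b_n$ lies on $[u_n,j_n]$. The remainder of Step 3 is the same. ∎

### 3.2. Some consequences

**Remark 3.2.** Theorems 3.1 and 3.2 allow $\nu\in[1/\sqrt2,1)$, $\alpha_n=\beta_n=0$ and $\tau_n=1$, all of which are excluded in [4]. The results [4, Corollaries 3.1 and 3.2, Theorem 3.4] are specializations of the main theorem. With their other hypotheses unchanged, they therefore hold for every $\nu<1$.

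**Remark 3.3.** In [4], the demiclosedness principle is stated for one fixed mapping but is applied to $T_{r_n}^{F_i}$ and $J_{s_n}^{D,B}$, which change with $n$. Lemma 2.1(iii) justifies that passage directly. Our proof needs no upper bound on $r_n$ or $\gamma_n$.

## 4. Conclusion

We gave a short proof that the two inertial viscosity algorithms of Taiwo and Mewomo converge strongly, under hypotheses implied by theirs and for any contraction coefficient below one. The four constraints enter through the single inequality (2.3). The self-adaptive step needs only the elementary estimate in Step 1, and the convergence follows from (3.5) by one subsequence argument.
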